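# On the Stability of the Triangle Inequality for Rényi Metrics on the Majorization Simplex

Claude

*Autonomous unpublished manuscript*

**Abstract.** For $\alpha\in[1,\infty)$, the lattice $\mathcal P_n$ of sorted probability vectors carries the metric $d_\alpha(p,q)=H_\alpha(p)+H_\alpha(q)-2H_\alpha(p\vee q)$. For $\alpha>1$, Hariharan, Krishnan and Deshpande (2026) found all $r$ with $d_\alpha(p,r)+d_\alpha(r,q)=d_\alpha(p,q)$. We settle the remaining order $\alpha=1$, and we prove a sharp quantitative form of the theorem for every $\alpha\in[1,\infty)$. Let $n\ge3$ and $0<\varepsilon\le1$, and consider the triples for which equality fails by at most $2\varepsilon$. Up to factors depending only on $\alpha$, the largest possible distance from $r$ to the equality set is $\min\{1,(n^{\alpha-1}\varepsilon)^{1/\max\{2,\alpha\}}\}$ for $\alpha>1$. For $\alpha=1$ it is $\min\{1,\sqrt\varepsilon\log n+\sqrt{\varepsilon\log(e/\varepsilon)}\}+\log(1+\varepsilon\log n)$.

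## 1. Introduction

Majorization compares probability distributions by their concentration, without regard to labels. It turns the set $\mathcal P_n$ of sorted distributions into a lattice [2]. Cicalese and Vaccaro [3] proved that Shannon entropy is supermodular on this lattice, and Cicalese, Gargano and Vaccaro [4] derived from this a metric $d_1$. That metric has been used for economic inequality [4] and for approximate entanglement transformations [8]. Yadav and Shkel [5] extended it to the Rényi metrics $d_\alpha$, $\alpha\in[1,\infty)$. Supermodularity of other entropies is treated in [5]–[7].

The closest earlier result is due to Hariharan, Krishnan and Deshpande [1]. They showed that for $\alpha>1$ the triangle inequality through $r$ is tight exactly when $p\preceq r\preceq p\vee q$ or $q\preceq r\preceq p\vee q$. Their theorem leaves two questions open.

The first concerns $\alpha=1$. The proof in [1] needs supermodularity to be strict on incomparable pairs. This was asserted for Shannon entropy in [6], but [1] gives a counterexample.

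The second is whether near-equality forces $r$ to be near the equality set. Stévins, Jabbour, Deside and Cerf [6] obtained divergence remainder terms for the supermodularity of the Shannon and Tsallis entropies. These terms compare two concatenated vectors and do not produce a nearby point of equality. We know of no earlier estimate of the distance to the equality set.

We answer both questions.

- *Sharp stability.* Theorem 3.1 gives the largest distance from $r$ to the equality set in terms of the slack in the triangle inequality. It covers all $\alpha\in[1,\infty)$ and $n\ge3$, and it is sharp jointly in the slack and in $n$, up to factors depending only on $\alpha$. The upper bounds are in Section 3 and the lower bounds are in Section 4.
- *Equality in the Shannon case.* Theorem 3.2 describes the equality set of $d_1$ through prefix sums. Corollary 3.1 deduces all cases of equality in the supermodularity of Shannon entropy.

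*Notation:* We assume $n\ge3$, use natural logarithms, and put $L=\log n$ and $x^+=\max\{x,0\}$. The uniform distribution is $\mathsf u_n$, and $\mathsf e_1=(1,0,\dots,0)$. The symbols $c_\alpha,C_\alpha$ denote positive constants that depend only on $\alpha$ and may change between occurrences.

## 2. Preliminaries: Majorization, Rényi Metrics and Profiles

Let $\mathcal P_n$ be the set of probability vectors $v$ with $v_1\ge\dots\ge v_n$. Put $v_0=1$, $v_{n+1}=0$ and $S_v(k)=\sum_{i=1}^kv_i$ for $0\le k\le n$. We write $v\preceq v'$ if $S_v\le S_{v'}$, and $[v,v']=\{s:v\preceq s\preceq v'\}$. The meet satisfies $S_{v\wedge v'}=\min\{S_v,S_{v'}\}$, while $S_{v\vee v'}$ is the least concave majorant of $\max\{S_v,S_{v'}\}$ [3].

Let $H_1(v)=-\sum_iv_i\log v_i$. For $\alpha>1$ put
$$\beta=\alpha-1,\qquad\gamma=\max\{2,\alpha\},\qquad F(v)=\sum_{i=1}^nv_i^\alpha,\qquad H_\alpha(v)=-\tfrac1\beta\log F(v).$$
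Note that $n^{-\beta}\le F\le1$. The function $d_\alpha(p,q)=H_\alpha(p)+H_\alpha(q)-2H_\alpha(p\vee q)$ is a metric for every $\alpha\in[1,\infty)$ [4], [5], [1].

**Definition 2.1 (Profile).** For $v\in\mathcal P_n$ and $\lambda\in[0,1]$, let
$$G_v(\lambda)=\sum_{i=1}^n(v_i-\lambda)^+,\qquad N_v(\lambda)=\#\{1\le i\le n:v_i>\lambda\}.$$
We call $G_v$ the *profile* of $v$. A line $\lambda\mapsto A-k\lambda$ is *admissible* if $A\le1$ and $k\in\{1,\dots,n\}$.

Let $\mu$ be the measure on $(0,1]$ with density $1/\lambda$ if $\alpha=1$, and with density $\alpha\beta\lambda^{\alpha-2}$ if $\alpha>1$. In the second case $\mu((0,x])=\alpha x^\beta$.

The next lemma collects standard facts. The test for majorization in (b) is due to Hardy, Littlewood and Pólya (see [9, Ch. 4]). The formula for the join is the finite form of the description of suprema in the convex order [10], [11].

**Lemma 2.1 (Basic facts on profiles).** *Let $v,v'\in\mathcal P_n$.*

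*(a) $G_v(\lambda)=\max_{0\le k\le n}(S_v(k)-k\lambda)$. The maximum is attained at $k$ whenever $v_{k+1}\le\lambda\le v_k$, and in particular at $k=N_v(\lambda)$. Thus $G_v$ is convex and non-increasing, has right derivative $-N_v$, and satisfies*
$$G_v(\xi)\ge G_v(\lambda)-N_v(\lambda)(\xi-\lambda).\tag{1}$$
*Also $(1-n\lambda)^+\le G_v(\lambda)\le1-\lambda$, $N_v(\lambda)\le\min\{n,1/\lambda\}$ and $\int_0^1N_v\,d\lambda=1$.*

*(b) $v\preceq v'$ if and only if $G_v\le G_{v'}$. Moreover, $G_{v\vee v'}=\max\{G_v,G_{v'}\}$.*

*(c) The pointwise supremum of $(1-n\lambda)^+$ and any family of admissible lines is a profile.*

*(d) For $\alpha>1$, $F(v)=\int G_v\,d\mu$. For $\alpha=1$, $H_1(v)=\int(1-\lambda-G_v)\,d\mu$ and $d_1(v,v')=\int|G_v-G_{v'}|\,d\mu$.*

*Proof.* (a) The sum $\sum_{i\le k}(v_i-\lambda)$ is largest when it includes every positive term and no negative term. The other assertions follow from this and from $\sum_iv_i=1$.

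(b) By (a), $v\preceq v'$ implies $G_v\le G_{v'}$. Conversely, if $G_v\le G_{v'}$, then at $\lambda=v'_k$ we get $S_v(k)\le G_v(\lambda)+k\lambda\le G_{v'}(\lambda)+k\lambda=S_{v'}(k)$. For fixed $\lambda$, the affine function $k\mapsto\max\{G_v(\lambda),G_{v'}(\lambda)\}+k\lambda$ dominates $S_v$ and $S_{v'}$, so it dominates $S_{v\vee v'}$. Hence $G_{v\vee v'}\le\max\{G_v,G_{v'}\}$. The reverse inequality follows from the first assertion.

(c) There are finitely many slopes, so we may keep one line for each, with the supremum of the intercepts. By (b) it then suffices to treat a single line. If $A\le k/n$, the line lies below $(1-n\lambda)^+=G_{\mathsf u_n}(\lambda)$. Otherwise, use the vector with $k$ entries $A/k$ and $n-k$ entries $(1-A)/(n-k)$.

(d) For $x\in[0,1]$, we have $\int(x-\lambda)^+d\mu=x^\alpha$ if $\alpha>1$, and $\int[x(1-\lambda)-(x-\lambda)^+]\,d\mu=-x\log x$ if $\alpha=1$. Sum over the entries of $v$. The formula for $d_1$ follows from (b). ∎

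## 3. Stability of the Triangle Inequality for $d_\alpha$

**Definition 3.1 (Defect and modulus of stability).** For $p,q,r\in\mathcal P_n$, the *defect* is
$$\delta=\tfrac12\,[d_\alpha(p,r)+d_\alpha(r,q)-d_\alpha(p,q)].$$
The *equality set*, and the distance from $r$ to it, are
$$I_\alpha(p,q)=\{s:d_\alpha(p,s)+d_\alpha(s,q)=d_\alpha(p,q)\},\qquad\rho=\inf_{s\in I_\alpha(p,q)}d_\alpha(r,s).$$
The *modulus of stability* is $\omega_{\alpha,n}(\varepsilon)=\sup\{\rho-\delta:\ p,q,r\in\mathcal P_n,\ \delta\le\varepsilon\}$.

The defect is the Gromov product of $p$ and $q$ at $r$, and comparing it with the distance to a geodesic is standard in hyperbolic geometry [12]. For $s\in I_\alpha(p,q)$ we have $d_\alpha(p,r)+d_\alpha(r,q)\le d_\alpha(p,q)+2d_\alpha(r,s)$. Hence $\rho\ge\delta$ always, and the modulus measures the excess.

For $0<\varepsilon\le1$ put $\psi_n(\varepsilon)=\sqrt\varepsilon\,\log n+\sqrt{\varepsilon\log(e/\varepsilon)}$. This function is increasing in $\varepsilon$.

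**Theorem 3.1 (Sharp stability).** *Let $\alpha\in[1,\infty)$, $n\ge3$ and $0<\varepsilon\le1$. Then*
$$c_\alpha\,\Omega_{\alpha,n}(\varepsilon)\le\omega_{\alpha,n}(\varepsilon)\le C_\alpha\,\Omega_{\alpha,n}(\varepsilon),$$
*where*
$$\Omega_{\alpha,n}(\varepsilon)=\begin{cases}\min\{1,\psi_n(\varepsilon)\}+\log(1+\varepsilon\log n),&\alpha=1,\\[2pt]\min\{1,(n^{\alpha-1}\varepsilon)^{1/2}\},&1<\alpha\le2,\\[2pt]\min\{1,(n^{\alpha-1}\varepsilon)^{1/\alpha}\},&\alpha\ge2.\end{cases}$$
*For $\varepsilon>1$, the same bounds hold with $\Omega_{\alpha,n}(1)$ in place of $\Omega_{\alpha,n}(\varepsilon)$.*

**Remark 1.** For $\varepsilon\le1$ we have $\varepsilon\le\Omega_{\alpha,n}(\varepsilon)$, so $\sup\{\rho:\delta\le\varepsilon\}$ also has order $\Omega_{\alpha,n}(\varepsilon)$. Three consequences follow.

- For fixed $n$ and $\delta\to0$, the optimal rate is $\sqrt{\delta\log(1/\delta)}$ at $\alpha=1$, $\delta^{1/2}$ for $1<\alpha\le2$, and $\delta^{1/\alpha}$ for $\alpha\ge2$.
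- For no $\alpha\in[1,\infty)$ does $\delta\to0$ force $\rho\to0$ uniformly in $n$.
- The largest value of $\rho-\delta$ is bounded in $n$ for each $\alpha>1$, but grows like $\log\log n$ for $\alpha=1$.

The proof has three steps. We express $\delta$ through profiles, which also identifies the equality set. We then construct a point of that set near $r$. Finally, Section 4 gives triples showing that these constructions have the best possible order.

### 3.1. A formula for the defect

Given $p,q,r$, we use the following notation throughout:
$$j=p\vee q,\qquad w=r\wedge j,\qquad D(k)=(S_r(k)-S_j(k))^+,\qquad m=\min\{G_p,G_q\},$$
$$h=(m-G_r)^+,\qquad g=(G_r-G_j)^+,\qquad U=\int h\,d\mu,\qquad V=\int g\,d\mu.$$
For $\alpha>1$ we also write $X=F(p\vee r)$, $Y=F(q\vee r)$, $R=F(r)$ and $J=F(j)$.

Since $S_w=S_r-D$, Lemma 2.1(a) gives
$$G_r(\xi)-G_w(\xi)\le D(N_r(\xi)).\tag{2}$$
If $\lambda\ge j_{k+1}$, then $G_j(\lambda)\le G_j(j_{k+1})=S_j(k)-kj_{k+1}$. Together with $G_r(\lambda)\ge S_r(k)-k\lambda$, this gives
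$$g(\lambda)\ge D(k)-k(\lambda-j_{k+1})\qquad\text{for }j_{k+1}\le\lambda\le1.\tag{3}$$

**Lemma 3.1 (The defect).** *If $\alpha=1$, then $\delta=U+V$. If $\alpha>1$, then $e^{\beta\delta}=XY/(RJ)$ and*
$$XY-RJ=(X-R)(Y-R)+R(U+V).\tag{4}$$

*Proof.* By the definition of $d_\alpha$,
$$\delta=H_\alpha(r)+H_\alpha(j)-H_\alpha(p\vee r)-H_\alpha(q\vee r).$$
For $\alpha>1$ this says $e^{\beta\delta}=XY/(RJ)$. Pointwise we have
$$\max\{G_p,G_r\}+\max\{G_q,G_r\}-G_r-G_j=h+g.$$
Integrating and using Lemma 2.1 gives $\delta=U+V$ for $\alpha=1$, and $X+Y-R-J=U+V$ for $\alpha>1$. The latter is equivalent to (4). ∎

The algebra in (4) is that of the supermodularity proofs in [5, Theorem 3] and [1, Appendix C]. Since $0\le U\le\min\{X-R,Y-R\}$, the identity shows that $\delta=0$ exactly when $V=0$ and $R\in\{X,Y\}$. This recovers the theorem of [1]:
$$I_\alpha(p,q)=[p,j]\cup[q,j]\qquad(\alpha>1).\tag{5}$$

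### 3.2. Equality in the Shannon case

Call $k\in\{0,\dots,n\}$ a *contact point* if $S_r(k)=S_j(k)$. Both $0$ and $n$ are contact points. A *block* is a set $\{a,\dots,b\}$, where $a<b$ are consecutive contact points.

**Theorem 3.2 (Equality in the triangle inequality for $d_1$).** *For $p,q,r\in\mathcal P_n$, the following are equivalent.*

1. *$r\in I_1(p,q)$.*
2. *$m\le G_r\le G_j$.*
3. *$r\preceq p\vee q$, and on each block either $S_r\ge S_p$ throughout or $S_r\ge S_q$ throughout.*

*Proof.* Statements 1 and 2 are equivalent by Lemma 3.1 and continuity. Also, $G_r\le G_j$ is equivalent to $r\preceq j$, which we assume from now on.

(3 ⇒ 2) Fix $\lambda$ and put $f_v(i)=S_v(i)-i\lambda$. Choose a block $\{a,\dots,b\}$ containing a maximizer of the concave sequence $f_j$. By symmetry, suppose $S_r\ge S_p$ on this block, so that $f_p\le f_r$ there. For $i\le a$, concavity gives $f_p(i)\le f_j(i)\le f_j(a)=f_r(a)$. Similarly $f_p(i)\le f_r(b)$ for $i\ge b$. Taking maxima gives $G_p(\lambda)\le G_r(\lambda)$.

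(2 ⇒ 3) Suppose one block contains $k$ and $l$ with $S_r(k)<S_p(k)$ and $S_r(l)<S_q(l)$. By symmetry, assume $k\le l$. Neither index is a contact point, so $S_r<S_j$ on $\{k,\dots,l\}$.

Every $\lambda\in[r_{l+1},r_k]$ lies in $[r_{i+1},r_i]$ for some $i\in\{k,\dots,l\}$, and therefore $G_r(\lambda)=S_r(i)-i\lambda<G_j(\lambda)$. So the relatively open sets $\{G_p>G_r\}$ and $\{G_q>G_r\}$ cover the interval $[r_{l+1},r_k]$. The first contains $r_k$, and the second contains $r_{l+1}$. They are disjoint because $m\le G_r$. This contradicts the connectedness of the interval. ∎

Thus the choice between $p$ and $q$ is made once for $\alpha>1$, and separately on each block for $\alpha=1$. Taking $r=p\wedge q$ gives the following.

**Corollary 3.1 (Equality in Shannon supermodularity).** *We have $H_1(p)+H_1(q)=H_1(p\wedge q)+H_1(p\vee q)$ if and only if $S_p-S_q$ never takes both a positive and a negative value between two consecutive indices at which $S_{p\wedge q}=S_{p\vee q}$.*

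**Example 1.** Take the pair $p=(0.45,0.25,0.2,0.1)$, $q=(0.4,0.3,0.25,0.05)$ from [1]. By Theorem 3.2, $I_1(p,q)$ is the whole rectangle
$$0.4\le S_r(1)\le0.45,\qquad S_r(2)=0.7,\qquad0.9\le S_r(3)\le0.95.$$
For $\alpha>1$, the set (5) consists of only two of its sides.

### 3.3. The upper bound for $\alpha>1$

The main step is to show that if $r\vee j$ is close to $j$, then $r\wedge j$ is close to $r$. Here $V=F(r\vee j)-F(j)$. Submodularity of $F$ gives $R-F(w)\ge V$, whereas we need a bound in the other direction.

**Lemma 3.2 (Estimate for the meet).** *For $\alpha>1$ and $\beta_0=\min\{1,\beta\}$,*
$$1-\frac{F(w)}R\le2(\alpha+1)\Bigl(\frac V{\beta_0R}\Bigr)^{1/\gamma}.$$

*Proof.* See Appendix A. ∎

**Proposition 1.** *For $\alpha\in(1,\infty)$ and all $p,q,r\in\mathcal P_n$,*
$$\rho-\delta\le\min\Bigl\{\frac{2\log2}{\alpha-1},\ C_\alpha\bigl(e^{(\alpha-1)H_\alpha(r)}\,\delta\bigr)^{1/\gamma}\Bigr\}.$$

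*Proof.* By symmetry, assume $X\le Y$. Put $\kappa=\sqrt{1-e^{-\beta\delta}}$. Dividing (4) by $XY$ gives $(1-R/X)^2\le\kappa^2$. Hence $X/R\le1/(1-\kappa)=(1+\kappa)e^{\beta\delta}$, and so
$$\log(X/R)\le\beta\delta+\min\{\log2,\sqrt{\beta\delta}\}.\tag{6}$$
Dividing (4) by $R$ gives
$$V\le J(e^{\beta\delta}-1).\tag{7}$$

*The first bound.* We have
$$\beta d_\alpha(r,s)=\log\frac{F(r\vee s)}R+\log\frac{F(r\vee s)}{F(s)},$$
and $F(r\vee s)\le R+F(s)$ by Lemma 2.1. We choose $s\in[p,j]$ as follows.

- If $R\ge J$, take $s=j$. The first logarithm is at most $\log2$, and the second is at most $\beta\delta$ by (7).
- If $R\le F(p)$, take $s=p$. The first logarithm is at most $\beta\delta+\log2$ by (6), and the second is at most $\log2$.
- Otherwise, the line segment from $p$ to $j$, which lies in $[p,j]$, contains a point $s$ with $F(s)=R$. Both logarithms are then at most $\log2$.

In each case $\beta\rho\le\beta\delta+2\log2$, by (5).

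*The second bound.* Take $s=p\vee w\in[p,j]$, so that $r\vee s=p\vee r$. Put $\zeta=1-F(w)/R$. Then
$$X-F(s)=\int\bigl(\max\{G_p,G_r\}-\max\{G_p,G_w\}\bigr)d\mu\le R-F(w)\le\zeta X.$$
Together with (6), this gives
$$\beta\rho\le\log\frac XR+\log\frac X{F(s)}\le\beta\delta+\sqrt{\beta\delta}-\log(1-\zeta).\tag{8}$$
Let $x=\delta/R=e^{\beta H_\alpha(r)}\delta$, so that $x\ge\delta$. Suppose first that $x$ is below a sufficiently small constant depending only on $\alpha$. Then (7) and $J\le1$ give $V/R\le2\beta x$, and Lemma 3.2 gives $\zeta\le C_\alpha x^{1/\gamma}\le\frac12$. Since $-\log(1-\zeta)\le2\zeta$ and $\sqrt\delta\le x^{1/\gamma}$, the bound follows from (8). For larger $x$, the second bound follows from the first. ∎

### 3.4. The upper bound for $\alpha=1$

By Theorem 3.2, we need a profile between $m$ and $G_j$ that is close to $G_r$. Truncating $G_r$ to this range can destroy convexity, so we build the profile from lines. Put $M=\max\{m,G_r\}=G_r+h$.

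**Lemma 3.3 (Construction of a point of equality).** *Let $\alpha=1$. For each $\lambda\in(0,1)$, let $\ell_\lambda$ be a line of integer slope through $(\lambda,m(\lambda))$. Define*
$$E(\xi)=\min\Bigl\{n\xi,\ \sup_\lambda\bigl(\ell_\lambda(\xi)-M(\xi)\bigr)^+\Bigr\},\qquad E_0=\min\{G_r,G_j\}-G_w\ge0.$$
*Then $\rho-\delta\le\int(E+E_0)\,d\mu$.*

*Proof.* Fix $\lambda$. Let $T_k$ be the line of slope $-k$ through $(\lambda,m(\lambda))$, and let $a\le b$ be the numbers $N_p(\lambda),N_q(\lambda)$ in increasing order. By (1), one of $T_a,T_b$ lies below $G_p$ and the other lies below $G_q$. Therefore
$$\max\{T_a,T_b\}\le G_j,\qquad\min\{T_a,T_b\}\le m.$$
Write $\ell_\lambda=T_k$, and set $\tilde\ell_\lambda=T_{k'}$, where $k'$ is the point of $[a,b]$ nearest to $k$. Then $\tilde\ell_\lambda\le\max\{T_a,T_b\}\le G_j$.

We claim also that $\tilde\ell_\lambda\le\max\{m,\ell_\lambda\}$. This is clear if $k'=k$. If $k>b$, then $T_b\le T_k$ to the left of $\lambda$, and $T_b=\min\{T_a,T_b\}\le m$ to the right. If $k<a$, the same argument applies with the two sides exchanged.

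Since $\tilde\ell_\lambda\le G_j$, each $\tilde\ell_\lambda$ is admissible or is a non-positive constant. By Lemma 2.1(b),(c), there is $s\in\mathcal P_n$ with
$$G_s=\max\{G_w,\ \sup_\lambda\tilde\ell_\lambda\}.$$
It satisfies $m\le G_s\le G_j$, so $s\in I_1(p,q)$.

We have $G_s\le\max\{M,\sup_\lambda\ell_\lambda\}$ and $G_s(\xi)\le1\le M(\xi)+n\xi$. Hence $G_s-G_r\le h+E$. In the other direction, $G_r-G_s\le G_r-G_w=g+E_0$. Integrating $|G_s-G_r|$ and using $\delta=U+V$ proves the lemma. ∎

Two choices of the slopes give two bounds.

**Proposition 2.** *Let $\alpha=1$ and $p,q,r\in\mathcal P_n$.*

*(i) If $0<\delta\le1$, then $\rho-\delta\le10\,\psi_n(\delta)$.*

*(ii) For every value of $\delta$, $\rho-\delta\le10+\log(1+\delta\log n)$.*

*Proof.* See Appendix B. ∎

## 4. Matching Lower Bounds on the Majorization Simplex

### 4.1. Orders $\alpha>1$

**Proposition 3.** *For $\alpha\in(1,\infty)$, $n\ge3$ and $0<\varepsilon\le1$, we have $\omega_{\alpha,n}(\varepsilon)\ge c_\alpha\Omega_{\alpha,n}(\varepsilon)$.*

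*Proof.* Let $k=\lceil n/2\rceil$, so that $k-1\ge n/4$ and $n/3\le n-k\le n/2$. Let $t=0$ if $\alpha\ge2$, and $t=1/(4n)$ if $\alpha<2$. For $0<\eta\le\frac14$ put
$$a=\frac{1-(n-k)t}k\in\Bigl[\frac1n,\frac2n\Bigr],\qquad b=t+\frac\eta n\le\frac1{2n},\qquad y=\frac{(n-k)\eta}n\in\Bigl[\frac\eta3,\frac\eta2\Bigr].$$
Take
$$p=\mathsf u_n,\qquad q=(1-(n-1)b,\,b,\dots,b),\qquad r=(\underbrace{a,\dots,a}_k,t,\dots,t).$$
Then $j=q$, $X=R$ and $I_\alpha(p,q)=[\mathsf u_n,q]$.

*The defect.* The difference $G_r-G_q$ vanishes on $[0,t]$ and rises linearly to $y$ on $[t,b]$. It is at most $y-(k-1)(\lambda-b)$ on $[b,a]$, and it is non-positive beyond $a$. So $g\le\eta$, and $g$ vanishes outside $[t,t+3\eta/n]$. By the choice of $t$, this interval has $\mu$-measure at most $C_\alpha\eta^{\gamma-1}n^{-\beta}$. Since $\beta\delta=\log(1+V/J)$ and $J\ge2^{-\alpha}$, we obtain
$$\delta\le C_\alpha\eta^\gamma n^{-\beta}.\tag{9}$$

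*The distance.* Let $s\preceq q$ and $f=G_s-G_r$. Then $f(b)\le-y$. Also $f$ is convex on $[b,1/n]$, because $G_r$ is affine there. Put $z=1/n-b\ge1/(2n)$. For $\lambda\in[b+z/4,b+z/2]$, convexity gives
$$y\le-f(b)\le f(2\lambda-b)-2f(\lambda).$$
Integrating over these $\lambda$ yields
$$\int_{b+z/4}^{1/n}|f|\,d\lambda\ge\frac{yz}8\ge\frac\eta{48n}.$$
The range of integration lies in $[1/(8n),1/n]$, and $R\le a^\beta\le(2/n)^\beta$. Hence $Q:=\int|f|\,d\mu\ge c_\alpha\eta R$.

Let $Z=F(r\vee s)$. Then $Z\le R+Q$ and $2Z-R-F(s)=Q$. Using $\log x\ge1-1/x$, we get
$$\beta d_\alpha(r,s)\ge\frac{Z-R}Z+\frac{Z-F(s)}Z\ge\frac Q{R+Q}.$$
Thus $\rho\ge c_\alpha\eta$.

Finally, let $\eta$ be $\Omega_{\alpha,n}(\varepsilon)$ times a sufficiently small constant depending only on $\alpha$. Since $\gamma\ge2$, (9) gives both $\delta\le\varepsilon$ and $\delta\le\rho/2$. ∎

### 4.2. The order $\alpha=1$

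**Proposition 4.** *For $n\ge3$ and $0<\varepsilon\le1$, the modulus $\omega_{1,n}(\varepsilon)$ is at least an absolute positive constant times each of*
$$\text{(i) }\sqrt{\varepsilon\log(e/\varepsilon)},\qquad\text{(ii) }\min\{1,\sqrt\varepsilon\,L\},\qquad\text{(iii) }\log(1+\varepsilon L).$$

*Proof.* Using Lemma 2.1(c), we specify $v\in\{p,q,r\}$ by $G_v=\max\{(1-n\lambda)^+,f_v\}$, where $f_v$ is a maximum of admissible lines. All three constructions satisfy $f_r\le\max\{f_p,f_q\}$. Hence $g=0$ and
$$\delta\le\int\bigl(\min\{f_p,f_q\}-f_r\bigr)^+d\mu.\tag{10}$$

Suppose that $f_p$ and $f_q$ cross at $(\lambda_0,y_0)$, and let $T_k$ be the line of slope $-k$ through this point. Every $s\in I_1(p,q)$ has $G_s(\lambda_0)\ge y_0$, so $G_s\ge T_{N_s(\lambda_0)}$ by (1). For any integer $k$, either $N_s(\lambda_0)\ge k+1$ or $N_s(\lambda_0)\le k$. In the first case $G_s\ge T_{k+1}$ to the left of $\lambda_0$, and in the second $G_s\ge T_k$ to the right. Therefore
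$$\rho\ge\min\Bigl\{\int_0^{\lambda_0}(T_{k+1}-G_r)^+d\mu,\ \int_{\lambda_0}^1(T_k-G_r)^+d\mu\Bigr\}.\tag{11}$$

(i) Put $\Lambda=\log(e/\varepsilon)\in[1,1/\varepsilon]$, $\tau=\frac1{48}\sqrt{\varepsilon/\Lambda}$ and $\sigma=\tau\log\frac1{3\tau}$. Then $\tau\le\sigma\le\frac1{12}$ and $\tau\Lambda/2\le\sigma\le3\tau\Lambda$. Take
$$f_p=\tfrac23-\lambda,\qquad f_q=1-2\lambda,\qquad f_r=\max\{f_p-\sigma,\ f_q-\tau\},\qquad\lambda_0=\tfrac13.$$
The integrand in (10) is at most $\tau$ and vanishes outside $[\frac13-\tau,\frac13+\sigma]$. So $\delta\le8\tau\sigma\le\min\{\varepsilon,\sigma/6\}$.

We have $T_2-G_r\ge\tau$ on $[\tau,\frac13]$, and $T_1-G_r\ge\sigma$ on $[\frac5{12},\frac7{12}]$. By (11), $\rho\ge\sigma\log\frac75\ge\sigma/3$. Hence $\rho-\delta\ge\sigma/6\ge\sqrt{\varepsilon\Lambda}/576$.

(ii) For $n<36$ this follows from (i), so let $n\ge36$. Put $\eta=\frac1{60}\min\{\sqrt\varepsilon,1/L\}$ and take
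$$f_p=\tfrac12-\lambda,\qquad f_q=\tfrac56-3\lambda,\qquad f_r=\tfrac23-\eta-2\lambda,\qquad\lambda_0=\tfrac16.$$
The integrand in (10) is $(\eta-|\lambda-\frac16|)^+$. So $\delta\le12\eta^2\le\min\{\varepsilon,\eta L/4\}$.

We have $T_2-G_r=\eta$ on $[\frac1n,\frac16]$, and $T_1-G_r\ge\frac1{12}$ on $[\frac13,\frac5{12}]$. By (11),
$$\rho\ge\min\{\eta\log\tfrac n6,\ \tfrac1{12}\log\tfrac54\}\ge\eta L/2.$$
Hence $\rho-\delta\ge\eta L/4$.

(iii) Put $z=\varepsilon L$, and let $z_0$ be a sufficiently large absolute constant. If $z<z_0$, then $\log(1+z)\le z_0\min\{1,\sqrt\varepsilon L\}$, and (ii) applies. So assume $z\ge z_0$, which implies $L\ge z_0$ and $\varepsilon\ge1/L$. Put
$$K=\lfloor\sqrt n\rfloor,\qquad k=\lfloor\varepsilon K/2\rfloor,\qquad l=\lceil k/\sqrt z\rceil,\qquad\lambda_0=\frac1{4K}.$$
For $z_0$ large we have $k\ge\varepsilon K/4\ge\sqrt z$, $\ l\le2k/\sqrt z\le k$, and $\log(n\lambda_0)\ge L/4$. Take
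$$f_p=\tfrac12-\lambda,\qquad f_q=\tfrac34-(K+1)\lambda,\qquad f_r=\tfrac12-(k+1)\lambda.$$
The lines $f_p$ and $f_q$ cross at $\lambda_0$. The integrand in (10) is at most $k\lambda$ and vanishes for $\lambda\ge1/(2K)$. So $\delta\le k/(2K)\le\varepsilon$.

On $[1/n,\lambda_0]$ we have $G_r=f_r$ and $T_{l+1}-G_r\ge l\lambda_0\ge\varepsilon/(16\sqrt z)$. On $[\frac1{2(k+1)},\frac1{4l}]\subseteq[\lambda_0,1]$ we have $G_r=0$ and $T_l\ge\frac14$. Applying (11) with the integer $l$ gives
$$\rho\ge\min\Bigl\{\frac{\sqrt z}{64},\ \frac14\log\frac{\sqrt z}4\Bigr\}.$$
Since $\delta\le1$, we obtain $\rho-\delta\ge\frac1{16}\log(1+z)$ for $z_0$ large. ∎

### 4.3. Completing the proof of the main theorem

*Proof of Theorem 3.1.* Let $\alpha>1$. Proposition 1 gives the upper bound for every $\varepsilon>0$, since $H_\alpha(r)\le\log n$. Proposition 3 gives the lower bound for $\varepsilon\le1$.

Let $\alpha=1$ and $\varepsilon\le1$. Triples with $\delta=0$ have $\rho=0$. For the other triples, use Proposition 2(i) if $\psi_n(\varepsilon)\le1$, and Proposition 2(ii) otherwise. This gives $\omega_{1,n}(\varepsilon)\le10\,\Omega_{1,n}(\varepsilon)$. The lower bound holds because $\Omega_{1,n}(\varepsilon)$ is at most the sum of the three quantities in Proposition 4.

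For $\varepsilon>1$, the lower bounds follow because $\omega_{\alpha,n}$ is non-decreasing. For the remaining upper bound at $\alpha=1$, Lemma 2.1 gives
$$\delta\le d_1(p,r)\le\int(G_{\mathsf e_1}-G_{\mathsf u_n})\,d\mu=L.$$
Proposition 2(ii) then yields $\rho-\delta\le10+2\log(1+L)\le10\,\Omega_{1,n}(1)$. ∎

## 5. Conclusion

Together with [1], Theorem 3.2 describes equality in the triangle inequality of $d_\alpha$ for all $\alpha\in[1,\infty)$. Theorem 3.1 gives the order of the distance to the equality set when equality holds only approximately. We have not optimized the constants, and they are not claimed to be uniform in $\alpha$. The transition as $\alpha\downarrow1$, where the equality set can jump as in Example 1, remains to be described.

## Appendix A. Proof of Lemma 3.2

If $V=0$, then $r\preceq j$ and $w=r$, so assume $V>0$. By (2),
$$R-F(w)\le\int D(N_r(\xi))\,d\mu(\xi).$$
Fix $\theta>0$ and call an index $k$ *large* if $D(k)>\theta S_r(k)$. Let $B$ be the set of $\xi$ for which $N_r(\xi)$ is large. The integral over the complement of $B$ is at most
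$$\theta\int S_r(N_r(\xi))\,d\mu=\theta\sum_ir_i\,\mu((0,r_i))=\alpha\theta R.$$

On $B$ we compare level sets. We claim that for every $y>0$,
$$\mu\{\xi\in B:D(N_r(\xi))>y\}\le\beta_0^{-1}(2/\theta)^{\gamma-1}\,\mu\{g>y/2\}.\tag{12}$$
If the set on the left is empty, there is nothing to prove. Otherwise, let $k$ be the least large index with $D(k)>y$. Then $k\ge1$, and we put $\bar r=S_r(k)/k\ge r_k$. The set on the left is contained in $\{N_r\ge k\}=(0,r_k)$, so its measure is at most $\alpha\bar r^\beta$.

By (3), $g>y/2$ on the interval $[j_{k+1},\,j_{k+1}+D(k)/(2k)]$. This interval has length at least $\theta\bar r/2$. It is contained in $[0,\bar r]$, because $j_{k+1}\le S_j(k)/k$ and $S_j(k)+D(k)=S_r(k)$.

If $\beta\ge1$, the density of $\mu$ is non-decreasing, so the interval has measure at least $\alpha(\theta\bar r/2)^\beta$. If $\beta\le1$, the density is non-increasing, so the measure is at least $\alpha\beta\bar r^{\beta-1}\cdot\theta\bar r/2$. In both cases the measure is at least $\alpha\bar r^\beta\beta_0(\theta/2)^{\gamma-1}$. This proves (12).

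Integrating (12) over $y>0$ and adding the contribution of the complement of $B$ gives
$$R-F(w)\le\alpha\theta R+2\beta_0^{-1}(2/\theta)^{\gamma-1}V.$$
The choice $\theta=2\bigl(V/(\beta_0R)\bigr)^{1/\gamma}$ proves the lemma. ∎

## Appendix B. Proof of Proposition 2

Here $d\mu=d\xi/\xi$. Both parts use Lemma 3.3 and the formula
$$\int\min\{n\xi,a\}\,d\mu=a\bigl(1+\log(n/a)\bigr)\qquad(0<a\le1).\tag{13}$$

### B.1. Part (i)

*Step 1: a pointwise estimate.* Let $f$ be $g$ or $h$. It is piecewise linear, with $|f'(\xi)|\le\min\{n,1/\xi\}$ by Lemma 2.1(a). Hence
$$f(\lambda e^{-u})\ge f(\lambda)-u\min\{1,n\lambda\}\qquad(u\ge0).$$
Integrating the positive part over $u\ge0$ and using $\int f\,d\mu\le\delta$ gives
$$f(\lambda)^2\le2\delta\min\{1,n\lambda\}.\tag{14}$$

Put $\phi(\xi)=2\sqrt\delta\min\{1,n\sqrt\xi\}$, so that $\int\phi\,d\mu=4\sqrt\delta(1+L)$. We claim that
$$0\le y\le f(\lambda)\ \text{ and }\ \lambda\le n\xi+y\quad\Longrightarrow\quad\min\{y,n\xi\}\le\phi(\xi).\tag{15}$$
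Indeed, (14) gives $y\le\sqrt{2\delta}$ and $y^2\le2\delta n(n\xi+y)$. If $y\le n\xi$, then $y^2\le4\delta n^2\xi$. If $y>n\xi$, then $y\le4\delta n$, and so $(n\xi)^2\le n\xi y\le4\delta n^2\xi$. This proves (15).

*Step 2: $E_0\le\phi$.* Let $k=N_r(\xi)$. By (2) and Lemma 2.1(a), $E_0(\xi)\le\min\{D(k),n\xi\}$. Suppose $D(k)>0$, and put $\lambda=j_{k+1}$. Then $g(\lambda)\ge D(k)$ by (3), and
$$\lambda\le1-S_j(k)=1-S_r(k)+D(k)\le n\xi+D(k).$$
So (15) applies with $y=D(k)$.

*Step 3: choice of the lines.* Put $\theta=\sqrt{\delta\log(e/\delta)}\le1$ and $a=\delta/\theta$, so that $\delta\le a\le\sqrt\delta$. Given $\lambda\in(0,1)$, let $k=N_r(\lambda)$ and $\tau=1-S_r(k)$. There are three cases.

*Case A: $h(\lambda)\le a$.* Use the slope $-k$. By (1), $\ell_\lambda\le G_r+a$.

*Case B: $h(\lambda)>a$ and $\lambda\le\tau$.* Use the slope $-k$ again. Then
$$\ell_\lambda(\xi)=S_r(k)-k\xi+h(\lambda)\le G_r(\xi)+h(\lambda).$$

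*Case C: $h(\lambda)>a$ and $\lambda>\tau$.* Here $k\ge1$, because $\tau<1$. For $v\in\{p,q\}$,
$$1-N_v(\lambda)\lambda\ge G_v(\lambda)>G_r(\lambda)=1-\tau-k\lambda>1-(k+1)\lambda.$$
So $N_p(\lambda),N_q(\lambda)\le k$. Since $G_r$ has slope $-k$ on $[\lambda,r_k]$, the function $m-G_r$ is non-decreasing there. Hence $h(\lambda)\log(r_k/\lambda)\le\delta$. This gives $\log(r_k/\lambda)\le\theta$, and so $r_k-\lambda\le\theta r_k$. Use the slope $-(k-1)$. Then
$$\begin{aligned}\ell_\lambda(\xi)&=h(\lambda)+S_r(k-1)+(r_k-\lambda)-(k-1)\xi\\&\le h(\lambda)+(1-\theta)\bigl[S_r(k-1)-(k-1)\xi\bigr]+\theta\bigl[S_r(k)-k\xi\bigr]+\theta\xi\\&\le G_r(\xi)+h(\lambda)+\theta\xi.\end{aligned}$$

In Cases B and C, the line is non-increasing and $\ell_\lambda(0)\le1-\lambda+h(\lambda)$. If $\ell_\lambda(\xi)>G_r(\xi)$, then $\ell_\lambda(0)>1-n\xi$, and so $\lambda\le n\xi+h(\lambda)$. Then (15) gives $\min\{h(\lambda),n\xi\}\le\phi(\xi)$. Since $M\ge G_r$, the three cases together yield
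$$E(\xi)\le\min\{n\xi,a\}+\theta\xi+\phi(\xi).$$

*Step 4: integration.* By (13) and $\delta\le a\le\sqrt\delta$, the first term integrates to at most $aL+a\log(e/\delta)\le\sqrt\delta L+\theta$. Lemma 3.3 now gives
$$\rho-\delta\le\sqrt\delta L+2\theta+8\sqrt\delta(1+L)\le10\,\psi_n(\delta).\qquad∎$$

### B.2. Part (ii)

*Step 1: the term $E_0$.* Let $k=\max\{N_r(\xi),N_j(\xi)\}$. For $v\in\{r,j\}$ we have $S_v(k)\ge S_v(N_v(\xi))\ge G_v(\xi)$. Therefore
$$G_w(\xi)\ge S_w(k)-k\xi\ge\min\{G_r(\xi),G_j(\xi)\}-k\xi.$$
It follows that $\int E_0\,d\mu\le\int_0^1(N_r+N_j)\,d\xi=2$.

*Step 2: lines with real slopes.* Put $\theta=1/(1+21\delta L)$. For each $\lambda\in(0,1)$ we find a real $\kappa\ge0$ such that $T(\xi)=m(\lambda)-\kappa(\xi-\lambda)$ satisfies
$$T(\xi)\le M(\theta\xi/2)+21\theta\delta\qquad(0\le\xi\le1).\tag{16}$$
We use that $m$, $G_r$ and $M$ are non-increasing.

If $m(\lambda)\le G_r(\lambda/2)$, take $\kappa=N_r(\lambda/2)/2$. By (1), $T(\xi)\le G_r(\xi/2)\le M(\theta\xi/2)$.

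Otherwise $m(\lambda)>G_r(\lambda/2)$. Put $y=h(\lambda)>0$ and $k=N_r(\lambda)$. By (1),
$$k\lambda/2\le G_r(\lambda/2)-G_r(\lambda)<y.$$
By convexity, $G_r(3\lambda/4)\le m(\lambda)-y/2$. So $h\ge y/2$ on $[3\lambda/4,\lambda]$, and $\delta\ge\frac y2\log\frac43\ge y/7$. Thus $k\lambda+y\le21\delta$. Take
$$\kappa=21\theta\delta/\lambda\ \ge\ \theta(k+y/\lambda).$$
For $\xi\le2\lambda/\theta$ we have $T(\xi)\le m(\lambda)+\kappa\lambda\le m(\theta\xi/2)+21\theta\delta$. For $\xi>2\lambda/\theta$ we have $\kappa(\xi-\lambda)\ge\kappa\xi/2\ge k\theta\xi/2+y$, and so by (1),
$$T(\xi)\le G_r(\lambda)-k\theta\xi/2\le G_r(\theta\xi/2).$$
This proves (16).

*Step 3: rounding and integration.* Give $\ell_\lambda$ the slope $-\lfloor\kappa\rfloor$, so that $\ell_\lambda(\xi)\le T(\xi)+\xi$. Since $21\theta\delta\le1/L$,
$$E(\xi)\le\bigl[M(\theta\xi/2)-M(\xi)\bigr]+\xi+\min\{n\xi,1/L\}.$$
The measure $d\xi/\xi$ is invariant under dilation, and $0\le M\le1$. Hence, for every $x\in(0,1)$,
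$$\int_x^1\bigl[M(\theta\xi/2)-M(\xi)\bigr]d\mu\le\int_{\theta x/2}^xM\,d\mu\le\log(2/\theta).$$
The second term integrates to $1$. By (13), the third integrates to $(1+L+\log L)/L\le2$. Letting $x\to0$ and applying Lemma 3.3 gives
$$\rho-\delta\le5+\log2+\log(1+21\delta L)\le10+\log(1+\delta L).\qquad∎$$
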